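# A Minimax Theory of Spectral Estimation in Irreversible Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The absolute spectral gap of a reversible Markov chain can be estimated from a trajectory of polynomial length. Without reversibility, existing minimax results concern a surrogate defined through singular values. We determine the sample complexity of the gap itself to exponential order. For a chain on $d$ states whose gap and stationary probabilities are not exponentially small, relative error $\varepsilon$ takes
$$\Big(\frac{1+\varepsilon}{2\varepsilon}\Big)^{2d+o(d)}$$
observations, for every $\varepsilon\in(0,1)$. The upper bound rests on a new resolvent inequality: among stochastic matrices with a given gap, the lazy directed path has the largest resolvent up to a factor $e^{o(d)}$. The same inequality shows that every chain with gap $\gamma$ mixes within $(1+o(1))d/\gamma$ steps, with optimal constant. For $\beta$-smooth transition densities on $[0,1]^D$, we show that the minimax rate for both the gap and the whole Koopman spectrum is $(\log n)^{-(\beta/D+1/2)}$.

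## 1 Introduction

The eigenvalues of a transition operator give the decay rates and frequencies of a Markov process, and methods for learning Markov state models and Koopman operators routinely report them. The basic quantity is the *absolute spectral gap* $\gamma$, one minus the second largest eigenvalue modulus. Its reciprocal is the relaxation time. For a reversible chain with smallest stationary probability $\pi_\star$, a path of length $\tilde O(1/(\varepsilon^2\gamma\pi_\star))$ determines $\gamma$ to relative error $\varepsilon$ [2].

Hsu, Kontorovich and Szepesvári [1] left the irreversible case open. Wolfer and Kontorovich [3, 4] solved it for the *pseudo-spectral gap*, which controls mixing and is stable under perturbation because it is built from singular values. That quantity can be far from $\gamma$. Eigenvalues of non-normal matrices are known to be unstable, but general perturbation bounds do not say how unstable they can be for a stochastic matrix. To our knowledge, the minimax sample complexity of $\gamma$ has remained undetermined.

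This paper determines its exact exponential order. Section 3 constructs two nearly indistinguishable chains with different gaps, and reduces the upper bound to a resolvent estimate. Section 4 gives the sharp estimate, using the nonnegativity of the transition probabilities. Section 5 treats continuous state spaces.

**Contributions.**

1. **The exact exponent (Section 3).** Estimating $\gamma$ to relative error $\varepsilon$ takes $((1+\varepsilon)/2\varepsilon)^{2d+o(d)}$ observations. The lower bound holds even when the stationary law is known to be uniform.
2. **A sharp resolvent inequality (Section 4).** We improve the exponential base in the bound available for power-bounded matrices to the optimal one for stochastic matrices. This also gives the optimal worst-case ratio of mixing time to relaxation time.
3. **The nonparametric rate (Section 5).** For smooth transition densities the minimax error is a power of $1/\log n$, and we identify the power.

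Complete proofs are in the appendices.

## 2 Related Work

**Estimating gaps and Koopman spectra.** The reversible problem is treated in [1, 2]. The minimax complexity of the pseudo-spectral gap $\gamma_{\rm ps}$ at constant relative error is $\tilde\Theta(1/(\gamma_{\rm ps}\pi_\star))$ [4]. Kostic et al. [5] obtain polynomial rates for Koopman eigenvalues of time-reversible processes. We estimate eigenvalues without any assumption on normality or eigenvector conditioning.

**Non-normal perturbation theory.** Szehr [6] bounds the resolvent of a power-bounded matrix by the reciprocal of a Blaschke product, up to polynomial factors. For our problem this gives about $\varepsilon^{-2d}$ observations, which is too large by the factor $(2/(1+\varepsilon))^{2d}$. Jerison [7] and Szehr, Reeb and Wolf [8] derive mixing bounds from eigenvalues alone. The perturbation estimate in Section 5 follows Henrici [9] and Bandtlow [10].

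**Nilpotent shifts.** Closing a shift of length $m$ by an edge of weight $t$ moves its eigenvalues by $t^{1/m}$ [11]. Both of our lower bounds embed this classical example in a Markov kernel. You et al. [12, Theorems M4.1–M4.2] apply the weak cycle to the mean-zero part of a transition operator, and control a last singular value through a determinant. We use a determinant step of that kind in Lemma C1.

**Cycle expansions.** The identities relating walks, erased cycles and determinants are due to Cartier and Foata [13] and Viennot [14]. The random-arrow representation is that of Wilson's algorithm [15], and erasing only some of the cycles appears in [16]. Our addition is to choose the erased cycles so that the expansion converges beyond the pole created by the eigenvalue $1$.

## 3 A Minimax Theory for the Spectral Gap

We fix the model, state the main theorem, and give the two lemmas that reduce it to matrix analysis.

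### 3.1 Setup

Let $P$ be a $d\times d$ stochastic matrix, $d\ge2$, with eigenvalues $1=\lambda_1,\lambda_2,\dots,\lambda_d$ listed with algebraic multiplicity. Put
$$\gamma(P)=1-\max_{i\ge2}|\lambda_i| .$$
For matrices, $\|\cdot\|$ is the largest absolute row sum.

Let $\mathcal M=\mathcal M(d,\gamma_0,\pi_0)$ be the class of irreducible $P$ with $\gamma(P)\ge\gamma_0>0$ and all stationary probabilities at least $\pi_0$, where $0<\pi_0\le1/d$. We observe a stationary path $X_0,\dots,X_n$. The *sample complexity* $N$ is the least $n$ for which some estimator $\hat\gamma$ satisfies
$$\Pr\big(|\hat\gamma-\gamma(P)|\le\varepsilon\gamma(P)\big)\ge 2/3\qquad\text{for all }P\in\mathcal M .$$

### 3.2 The sample complexity: the exponent depends only on the accuracy

**Theorem 1 (Sample complexity of the gap).** *Fix $\varepsilon\in(0,1)$ and let $\gamma_0\le\frac{1-\varepsilon}{2(1+\varepsilon)}$. As $d\to\infty$,*
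$$\frac1{\gamma_0}\Big(\frac{1+\varepsilon}{2\varepsilon}\Big)^{2d-o(d)}\ \le\ N\ \le\ \frac1{\gamma_0^2\pi_0}\Big(\frac{1+\varepsilon}{2\varepsilon}\Big)^{2d+o(d)},$$
*where the $o(d)$ terms depend only on $d$ and $\varepsilon$. In particular, if $\gamma_0\pi_0\ge e^{-o(d)}$, then*
$$\frac{\log N}{d}\ \longrightarrow\ 2\log\frac{1+\varepsilon}{2\varepsilon}.$$
*If instead $d$, $\pi_0$ and $\gamma_0<1$ are fixed and $\varepsilon\to0$, then $N\asymp\varepsilon^{-2(d-1)}$.*

The proof, in Appendix B.3, combines Theorem 2 with the following two lemmas.

**Lemma 1 (Two close chains with different gaps).** *Let $g\in(0,1]$, $\kappa\in(0,1)$, and let $1\le k<d$ be an integer. Put $\rho=(1-\kappa)(1+2/k)$ and suppose $\rho^{d-k}\le1/(2d(k+2))$. There are doubly stochastic matrices $P_0,P_1$, with all entries at least $g/(2d(k+2))$, such that $\gamma(P_0)=g$ and $\gamma(P_1)=\kappa g$. Any test between them with both error probabilities at most $1/3$ needs*
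$$n\ \ge\ \frac{\rho^{-2(d-k)}}{9g(k+2)} .$$

*Proof sketch.* The chain $P_0$ moves lazily along a path into a pool of $k$ states and occasionally restarts. The chain $P_1$ adds an exponentially weak feedback along the path. The restarts keep all entries positive, so the divergence is quadratic in the feedback. See Appendix B.1.

**Lemma 2 (A resolvent bound gives an estimator).** *Let $\kappa=\frac{1-\varepsilon}{1+\varepsilon}$. Suppose $R\ge1/\gamma_0$ and $\|(z-P)^{-1}\|\le R$ whenever $P\in\mathcal M$ and $|z|=1-\kappa\gamma(P)$. Then $N\le400\,d^3R^2/\pi_0$.*

*Proof sketch.* Take the smallest gap among stochastic matrices in a confidence ball around the empirical matrix, and multiply it by $1+\varepsilon$. See Appendix B.2.

**Reading.** The difficulty persists for chains that mix quickly. Take $g=1$, $\kappa=1/2$, $k=6$ and $d\ge21$ in Lemma 1. All entries are at least $1/(16d)$, so both chains mix in a bounded number of steps. Telling gap $1$ from gap $1/2$ still takes at least $(9/4)^{d-6}/72$ observations.

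## 4 Bounding the Resolvent of a Stochastic Matrix

The *lazy path* with parameter $g$ moves from $i$ to $i+1$ with probability $g$, otherwise stays put, and is absorbed at $d$. Its gap is $g$. At $z=1-\kappa g$, the $(1,d-1)$ entry of its resolvent equals $g^{-1}(1-\kappa)^{-(d-1)}$. We show that no chain is substantially worse.

### 4.1 The lazy path is extremal

**Theorem 2 (Sharp resolvent inequality).** *Fix $\kappa\in(0,1)$. For every $g\in(0,1]$ and every $d\times d$ stochastic matrix $P$ with $\gamma(P)\ge g$,*
$$\max_{|z|=1-\kappa g}\|(z-P)^{-1}\|\ \le\ \frac{e^{o(d)}}{g\,(1-\kappa)^{d}},$$
*where $o(d)$ depends only on $d$ and $\kappa$.*

*Proof sketch.* Expand a cofactor of $I-xP$, with $x=1/z$, into a path and disjoint cycles. Treat separately the cycles that are short and avoid a few states with large return probabilities. Since $\operatorname{tr}P^k\le1+d(1-g)^k$, the series generated by these cycles converges at $|x|>1$, and its coefficients are nonnegative. This allows a comparison of each term with its value at $x=1$, which is a probability. At most $o(d)$ other cycles can occur together, so they cost a factor $e^{o(d)}$. See Appendix A.

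**Role of positivity.** The Blaschke-product bound uses only $\sup_t\|P^t\|<\infty$, and its base tends to $(1+\kappa)/(1-\kappa)$ as $g\to0$. Nonnegativity of the entries removes the factor $1+\kappa$. This is the improvement needed to meet Lemma 1.

### 4.2 Mixing time against relaxation time

Let $t_{\rm mix}(P)$ be the first time at which the chain is within total variation distance $1/4$ of stationarity from every initial state.

**Corollary 1 (Worst-case mixing).** *Over all $d\times d$ stochastic matrices with positive gap,*
$$\sup_P\ \gamma(P)\,t_{\rm mix}(P)=(1+o(1))\,d .$$

*Proof sketch.* Insert Theorem 2 into Cauchy's formula for powers of $P$. The lazy path attains the bound. See Appendix A.4.

## 5 Continuous State Spaces

Fix $D\ge1$ and $\beta,L>0$. Let $\mathcal H$ be the class of transition densities $p(x,y)$ on $[0,1]^D$ with $1/2\le p\le3/2$ and Hölder norm $\|p-1\|_{C^\beta}\le L$. The Koopman operator $Pf(x)=\int p(x,y)f(y)\,dy$ is compact on $L^2$. It contracts the oscillation of a bounded function by at least a factor of two. Hence its spectrum $\sigma(P)$ consists of $1$ and a subset of $\{|z|\le1/2\}$, and we define $\gamma(P)$ as before. Write $d_H$ for Hausdorff distance.

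**Theorem 3 (Logarithmic minimax rate).** *From a stationary path of length $n$,*
$$\inf_{\hat\gamma}\sup_{p\in\mathcal H}\mathbb E|\hat\gamma-\gamma(P)|\ \asymp\ \inf_{\hat\sigma}\sup_{p\in\mathcal H}\mathbb E\,d_H(\hat\sigma,\sigma(P))\ \asymp\ (\log n)^{-(\beta/D+1/2)},$$
*with constants depending only on $D,\beta,L$.*

*Proof sketch.* Put $\alpha=\beta/D+1/2$. The singular values of $P$ are $O(j^{-\alpha})$, so a perturbation of size $\delta$ moves the spectrum by $O((\log1/\delta)^{-\alpha})$. For the lower bound we embed a shift of length about $\log n$ in a smooth density. Passing the shift through a Hadamard matrix spreads out its entries, which is what attains the exponent $\alpha$. See Appendix C.

## 6 Discussion and Outlook

**What the theory prescribes.** Fast mixing and finite smoothness do not suffice for polynomial guarantees on the eigenvalues of an irreversible process. Some further assumption, such as a bound on the resolvent, is necessary. Lemma 2 shows that such a bound is also sufficient for estimating the gap.

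**Scope and limitations.** The results are worst-case, and a particular chain may be much easier. Theorem 1 identifies the exponential order, but its factors in $\gamma_0$ and $\pi_0$ are not matched. We make no claim about the running time of the estimators.

**Outlook.** It remains open whether $e^{o(d)}$ in Theorem 2 can be replaced by a polynomial. The leading constant in Theorem 3 is also open.

## 7 Conclusion

Without reversibility, estimating the spectral gap to relative error $\varepsilon$ takes $((1+\varepsilon)/2\varepsilon)^{2d+o(d)}$ observations. The lazy path gives both the hard instance and the extremal resolvent. For smooth densities, the same instability makes the minimax rate logarithmic.

## References

1. D. Hsu, A. Kontorovich, C. Szepesvári. Mixing time estimation in reversible Markov chains from a single sample path. *NeurIPS*, 2015.
2. D. Hsu, A. Kontorovich, D. Levin, Y. Peres, C. Szepesvári, G. Wolfer. Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.*, 2019.
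3. G. Wolfer, A. Kontorovich. Estimating the mixing time of ergodic Markov chains. *COLT*, 2019.
4. G. Wolfer, A. Kontorovich. Improved estimation of relaxation time in non-reversible Markov chains. arXiv:2209.00175.
5. V. Kostic, K. Lounici, P. Novelli, M. Pontil. Sharp spectral rates for Koopman operator learning. *NeurIPS*, 2023.
6. O. Szehr. Eigenvalue estimates for the resolvent of a non-normal matrix. *J. Spectr. Theory*, 2014.
7. D. Jerison. General mixing time bounds for finite Markov chains via the absolute spectral gap. Preprint, 2013.
8. O. Szehr, D. Reeb, M. Wolf. Spectral convergence bounds for classical and quantum Markov processes. *Comm. Math. Phys.*, 2015.
9. P. Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. *Numer. Math.*, 1962.
10. O. Bandtlow. Estimates for norms of resolvents and an application to the perturbation of spectra. *Math. Nachr.*, 2004.
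11. L. N. Trefethen, M. Embree. *Spectra and Pseudospectra*. Princeton, 2005.
12. H. You et al. A control theory of predictability in latent world models. arXiv:2607.10362, 2026.
13. P. Cartier, D. Foata. *Problèmes combinatoires de commutation et réarrangements*. Springer, 1969.
14. G. X. Viennot. Heaps of pieces, I. In *Combinatoire énumérative*, Springer, 1986.
15. D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
16. A. Kassel, R. Kenyon. Random curves on surfaces induced from the Laplacian determinant. *Ann. Probab.*, 2017.
17. M. Levene, G. Loizou. Kemeny's constant and the random surfer. *Amer. Math. Monthly*, 2002.
18. J. D. Newburgh. The variation of spectra. *Duke Math. J.*, 1951.

---

**Appendix overview.** Appendix A proves Theorem 2 and Corollary 1. Appendix B proves Lemmas 1 and 2 and Theorem 1. Appendix C proves Theorem 3.

## A The resolvent inequality

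### A.1 Setup: small cycles and tame walks

Let $V=\{1,\dots,d\}$. The weight $\mathrm{wt}$ of a walk or a set of edges is the product of the corresponding entries of $P$. A *cycle* is a directed simple cycle, with self-loops included, and $|c|$ is its length. Fix a family of cycles, to be chosen later, and call its members *small*. All other cycles are *large*. For $U\subseteq V$ define
$$Z_U(x)=\sum_{\mathcal C}\ \prod_{c\in\mathcal C}\big(-\mathrm{wt}(c)\,x^{|c|}\big),\qquad Z=Z_V,$$
where $\mathcal C$ ranges over collections of vertex-disjoint small cycles in $U$.

Read a closed walk $(v_0,\dots,v_k=v_0)$ from the start, erasing each cycle as soon as it forms. The walk is *tame* if every erased cycle is small. Let $T_k(U)$ be the total weight of tame closed walks of length $k$ in $U$, summed over starting points. Then
$$0\le T_k(U)\le T_k(V)\le\operatorname{tr}P^k. \tag{1}$$

### A.2 Preliminary lemmas

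The first lemma is a form of the identities in [13, 14]. We include its proof.

**Lemma A1 (Walk expansion).** *As formal power series, $Z_U(x)=\exp\big(-\sum_{k\ge1}T_k(U)x^k/k\big)$.*

*Proof.* Let $G_{U,v}(x)$ be the weighted generating function of tame closed walks in $U$ starting at $v$, including the empty walk. Such a walk is a concatenation of excursions from $v$.

Suppose the last cycle erased in an excursion is $c=(v,v_1,\dots,v_{r-1})$. Cut the excursion at its last visits to $v_1,\dots,v_{r-1}$. This writes it uniquely as $c$ with a closed walk inserted at each $v_i$, where the inserted walk avoids $v,v_1,\dots,v_{i-1}$. The erased cycles are $c$ and those of the inserted walks. Hence
$$G_{U,v}^{-1}=1-\sum_{c}\mathrm{wt}(c)\,x^{|c|}\prod_{i=1}^{|c|-1}G_{U\setminus\{v,v_1,\dots,v_{i-1}\},\,v_i},$$
where $c$ ranges over small cycles in $U$ through $v$.

We claim $G_{U,v}=Z_{U\setminus v}/Z_U$. By induction on $|U|$, the product above telescopes to $Z_{U\setminus c}/Z_{U\setminus v}$. The claim then follows from
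$$Z_U=Z_{U\setminus v}-\sum_c\mathrm{wt}(c)\,x^{|c|}Z_{U\setminus c}.$$

The degree of a term of $Z_U$ is the number of vertices it covers, so $xZ_U'=\sum_{v\in U}(Z_U-Z_{U\setminus v})$. Therefore
$$-xZ_U'/Z_U=\sum_{v\in U}(G_{U,v}-1)=\sum_{k\ge1}T_k(U)x^k .$$
Divide by $x$ and integrate, using $Z_U(0)=1$. ∎

**Lemma A2 (Long tame walks are rare).** *Let $\ell,m\ge2$ be integers and $0<\tau\le1$. Suppose every small cycle has length at most $\ell$ and lies in a set $\mathcal G$ such that*
$$(P^k)_{vv}\le\tau^k\qquad\text{for all }v\in\mathcal G,\ m\le k\le\ell m .$$
*Then $T_k(V)\le d\,\tau^{k-m}(em)^{2k/m}$ for every $k\ge1$.*

*Proof.* A *reduction* of a closed walk is a sequence of deletions of contiguous closed subwalks that leaves fewer than $m$ steps. Each subwalk must have length between $m$ and $\ell m$ at the time it is deleted.

Every tame walk has a reduction, by induction on its length. Indeed, by the decomposition in Lemma A1, a nonempty tame walk is a small cycle of some length $r\le\ell$ with $r$ shorter tame walks inserted. These are the $r-1$ walks inside the first excursion and the remainder after that excursion. Reduce each of them. At most $r+r(m-1)\le\ell m$ steps are left. If at least $m$ are left, delete them all.

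Choose a reduction for each tame walk of length $k$. Among the $k$ original positions, mark the first and last step removed by each deletion with an opening and a closing bracket. The marked positions are distinct, the brackets are well nested, and there are at most $k/m$ pairs. A pattern is determined by its opening and closing positions, so the number of patterns is at most
$$\Big(\sum_{r\le k/m}\binom kr\Big)^2\le(em)^{2k/m}.$$

A nonempty tame walk stays in $\mathcal G$. Fix a starting point and one of these patterns, and sum the weights of all walks in $\mathcal G$ whose bracketed stretches are closed. An innermost stretch has some length $r\in[m,\ell m]$. With the rest of the walk fixed, it contributes at most $(P^r)_{uu}\le\tau^r$, where $u\in\mathcal G$ is its base point. Remove it and repeat. More than $k-m$ steps are removed in total, and the remaining steps contribute at most $1$ because $P$ is stochastic. The sum is thus at most $\tau^{k-m}$. Now sum over patterns and starting points. ∎

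**Lemma A3 (Cofactor comparison).** *Suppose $j$ lies on no small cycle, and every collection of vertex-disjoint large cycles has at most $K$ members. Let $\xi\ge1$ satisfy $\sum_kT_k(V)\xi^k<\infty$. Then for all $i$ and $|x|=\xi$,*
$$|\operatorname{adj}(I-xP)_{ij}|\ \le\ 2^K\xi^{d-1}\,\frac{Z(1)\,|Z(x)|}{Z(\xi)} .$$

*Proof.* The Leibniz expansion writes $\operatorname{adj}(I-xP)_{ij}$ as a sum over a self-avoiding path from $i$ to $j$ and a collection of cycles disjoint from it and from each other. Each cycle carries a sign $-1$. Summing over the small cycles first gives
$$\operatorname{adj}(I-xP)_{ij}=\sum_\Gamma\pm\,\mathrm{wt}(\Gamma)\,x^{e(\Gamma)}Z_{V\setminus\Gamma}(x). \tag{2}$$
Here $\Gamma$ consists of the path and the large cycles, and has $e(\Gamma)\le d-1$ edges.

By (1), the series of Lemma A1 converge on $|x|\le\xi$. Fix $U$ and put $s_k=T_k(V)-T_k(U)\in[0,T_k(V)]$. Then
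$$\Big|\frac{Z_U(x)}{Z(x)}\Big|\le\exp\sum_k\frac{s_k\xi^k}{k}\le\exp\sum_k\frac{s_k+T_k(V)(\xi^k-1)}{k}=\frac{Z_U(1)}{Z(\xi)} . \tag{3}$$

Now let each vertex $v\ne j$ independently draw one outgoing arrow with law $P(v,\cdot)$. Distinct cycles formed by these arrows are disjoint. By inclusion–exclusion, $Z_U(1)$ is therefore the probability that the arrows form no small cycle inside $U$.

By independence, $\mathrm{wt}(\Gamma)Z_{V\setminus\Gamma}(1)$ is the probability that $\Gamma$ is present and $V\setminus\Gamma$ contains no small cycle. On this event there is no small cycle at all, because each vertex of $\Gamma$ leads to $j$ or lies on a large cycle. Any configuration of arrows contains at most one path from $i$ to $j$ and at most $K$ large cycles, hence at most $2^K$ choices of $\Gamma$. So
$$\sum_\Gamma\mathrm{wt}(\Gamma)Z_{V\setminus\Gamma}(1)\le2^KZ(1). \tag{4}$$
Combine (2), (3) and (4). ∎

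### A.3 Proof of Theorem 2

We first treat gaps bounded away from zero, where the bound involves every eigenvalue.

**Proposition A4 (Product bound).** *Fix $\theta\in(0,1/2]$. Uniformly over $b\in[\theta,1-\theta]$ and stochastic $P$ with $\max_{i\ge2}|\lambda_i|\le b-\theta$,*
$$\max_{|z|=b}\|(z-P)^{-1}\|\le e^{o(d)}\prod_{i=2}^d\Big|\frac{1-\lambda_i}{b-\lambda_i}\Big| .$$

*Proof.* Put
$$a=b-\theta,\qquad\tau=b-\theta/2,\qquad\xi=1/b,\qquad q=1-\theta/2 .$$
Then $a/\tau\le q$, $\tau\xi\le q$, $\tau\ge\theta/2$ and $\xi\le1/\theta$. Let $p_k=\operatorname{tr}P^k-1$, so that $|p_k|\le da^k$. On $|x|\le\xi$ we have
$$F(x):=\prod_{i\ge2}(1-\lambda_ix)=\exp\Big(-\sum_{k\ge1}p_kx^k/k\Big).$$
Fix an integer $\ell\ge2$ so large that $m=\ell^2$ satisfies $(em)^{2/m}\le q^{-1/2}$. Below, $O(1)$ depends only on $\theta$ and $\ell$.

*Choice of small cycles.* Fix a column $j$. Call $v$ *bad* if $v=j$, or if $(P^k)_{vv}>\tau^k$ for some $k\in[m,\ell m]$. Diagonal entries are nonnegative, so the number $B$ of bad vertices satisfies
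$$B\le1+\sum_{k=m}^{\ell m}\frac{1+da^k}{\tau^k}\le\frac{2q^m}{\theta}\,d+O(1). \tag{5}$$
Declare a cycle small if it has length at most $\ell$ and no bad vertex. We may then take $K=d/\ell+B$ in Lemma A3. Write $T_k=T_k(V)$. By (1) and Lemma A2,
$$T_k\xi^k\le\min\big\{\xi^k+dq^{2k},\ d\tau^{-m}q^{k/2}\big\}. \tag{6}$$
In particular, the convergence hypothesis of Lemma A3 holds.

*Comparison of $Z$ with $F$.* Let $\Delta=\sum_k|T_k-p_k|\xi^k/k$. By Lemma A1,
$$e^{-\Delta}\le|Z(x)/F(x)|\le e^\Delta\qquad(|x|\le\xi).$$

For $k\le\ell$, a closed walk of length $k$ is tame exactly when it avoids the bad vertices. Closed walks visiting a given vertex at a given time have total weight at most $1$. Hence $0\le\operatorname{tr}P^k-T_k\le kB$. Since $B\ge1$, this gives $|T_k-p_k|\le kB$.

For $k>\ell$, use $|p_k|\xi^k\le dq^{2k}$ and (6). Choose $k_0=k_0(\theta,\ell)\ge\ell$ with $(2/\theta)^m\sum_{k>k_0}q^{k/2}\le q^\ell$. Apply the first bound of (6) up to $k_0$ and the second beyond it. Altogether,
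$$\Delta\le\ell\theta^{-\ell}B+\frac{5q^\ell}{\theta}\,d+O(1). \tag{7}$$

*Conclusion.* With $x=1/z$,
$$(z-P)^{-1}=\frac{\operatorname{adj}(I-xP)}{(z-1)F(x)},\qquad|z-1|\ge\theta .$$
By Lemma A3, each entry in column $j$ has modulus at most
$$\theta^{-1}2^Ke^{3\Delta}\,\xi^{d-1}\frac{F(1)}{F(\xi)}=\theta^{-1}2^Ke^{3\Delta}\prod_{i\ge2}\Big|\frac{1-\lambda_i}{b-\lambda_i}\Big| .$$
By (5) and (7), $K\log2+3\Delta\le\omega_\ell\,d+O(1)$, where
$$\omega_\ell=\frac1\ell+\frac{2q^{\ell^2}(1+3\ell\theta^{-\ell})+15q^\ell}{\theta}.$$
Summing over $j$ costs a factor $d$. Since $\omega_\ell\to0$ and $\ell$ may be arbitrarily large, the proposition follows. ∎

*Proof of Theorem 2.* Put $a=1-g$ and $b=1-\kappa g$. Fix $h\in(0,1/2]$ and let $r=\lceil h/g\rceil$. Then $h\le rg\le1$ and $(r-1)g<h$, so $b^{r-1}\ge a^{r-1}\ge1-h$. It follows that
$$1-a^r\le rg,\qquad b^r-a^r\ge(1-\kappa)(1-h)\,rg,\qquad1-b^r\ge\kappa(1-h)\,rg .$$
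Thus Proposition A4 applies to $P^r$ on the circle of radius $b^r$, with $\theta=\min(\kappa,1-\kappa)\,h(1-h)$. For $|\lambda|\le a^r$,
$$\Big|\frac{1-\lambda}{b^r-\lambda}\Big|\le1+\frac{1-b^r}{b^r-a^r}=\frac{1-a^r}{b^r-a^r}\le\frac1{(1-\kappa)(1-h)} .$$
Finally, $(z-P)^{-1}=(z^r-P^r)^{-1}\sum_{s<r}z^{r-1-s}P^s$, and the sum has norm at most $r\le1/g$. So for $|z|=b$,
$$\|(z-P)^{-1}\|\le g^{-1}e^{o(d)}(1-\kappa)^{-d}(1-h)^{-d},$$
uniformly in $g$ and $P$ for each fixed $h$. Since $h$ may be arbitrarily small, the theorem follows. ∎

### A.4 Proof of Corollary 1

Write $\gamma=\gamma(P)$ and $\Pi=\lim_tP^t$. Fix $h\in(0,1/2]$, and let $r=\lceil h/\gamma\rceil$ and $Q=P^r$. As above, $r\le1/\gamma$ and
$$\gamma(Q)\ge g:=(1-h)r\gamma\ge h/2 .$$
Cauchy's formula gives
$$Q^t-\Pi=\frac1{2\pi i}\oint_{|z|=1-hg}z^t(z-Q)^{-1}dz .$$
Apply Theorem 2 with $\kappa=h$, and use $-\log(1-h)\le h+h^2$. For $t=\lceil(1+2h)d/g\rceil$,
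$$\|Q^t-\Pi\|\le\frac2h\,e^{-hgt+(h+h^2)d+o(d)}\le\frac2h\,e^{-h^2d+o(d)} .$$
Hence, for all large $d$ and uniformly in $P$,
$$\gamma\,t_{\rm mix}\le\gamma rt\le\frac{1+2h}{1-h}\,d+1 .$$
Letting $h\to0$ gives the upper bound.

For the lazy path started at $1$, the absorption time has mean $(d-1)/\gamma$ and variance at most $d/\gamma^2$. Chebyshev's inequality gives $\gamma\,t_{\rm mix}\ge d-O(\sqrt d)$. ∎

## B Sample complexity on finite state spaces

### B.1 Proof of Lemma 1

Let $m=d-k$, and let $\mu$ be the uniform distribution on the pool $\{m+1,\dots,d\}$. Let $J$ be the stochastic matrix whose row $i$ is $e_{i+1}^\top$ for $i<m$ and $\mu^\top$ for $i\ge m$. Then $J^m=\mathbf 1\mu^\top$, and the column sums $c_j$ of $J$ are at most $1+1/k$. Put
$$w=\frac{gk}{k+2},\qquad\eta=\frac g{k+2},\qquad\nu_j=\frac{g-wc_j}{d}\ge\frac\eta d,\qquad t=w\rho^m .$$
With $u=e_m-\mathbf 1/d$ and $v=e_1-\mu$, define
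$$P_0=(1-g)I+wJ+\mathbf 1\nu^\top,\qquad P_1=P_0+t\,uv^\top .$$
All row and column sums of both matrices equal $1$. The entries of $uv^\top$ lie in $[-1,1]$, and $t\le\eta/(2d)$ by hypothesis. So the entries of $P_0$ are at least $\eta/d$, and those of $P_1$ are at least $\eta/(2d)$.

*Spectra.* Let $a=1-g$. On row vectors with zero sum, $P_0$ acts as $aI+wJ$, and $J$ is nilpotent. Thus $\det(z-P_0)=(z-1)(z-a)^{d-1}$ and $\gamma(P_0)=g$.

Next, $v^\top J^r=(e_{r+1}-\mu)^\top$ for $r<m$, and $v^\top J^m=0$. So $v^\top J^ru$ equals $1$ for $r=m-1$ and $0$ otherwise. This gives
$$v^\top(z-P_0)^{-1}u=\frac{w^{m-1}}{(z-a)^m}.$$
Since $w\rho=(1-\kappa)g$, the matrix determinant lemma yields
$$\det(z-P_1)=(z-1)(z-a)^{k-1}\big[(z-a)^m-((1-\kappa)g)^m\big].$$
The largest modulus among the roots other than $1$ is $a+(1-\kappa)g$. Hence $\gamma(P_1)=\kappa g$.

*Divergence.* Both stationary laws are uniform. By the chain rule and the bound $\mathrm{KL}\le\chi^2$ for each row, the divergence of the path law of $P_1$ from that of $P_0$ is at most
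$$\frac nd\sum_{i,j}\frac{t^2u_i^2v_j^2}{\eta/d}\le\frac{2nt^2}\eta .$$
A test with both errors at most $1/3$ needs total variation distance at least $1/3$. Pinsker's inequality then gives $n\ge\eta/(9t^2)$. Since $t\le g\rho^m$, the lemma follows. ∎

### B.2 Proof of Lemma 2

Put $\delta=1/(3R)$ and $M=\lceil6d^2/\delta^2\rceil$. Let row $j$ of $\hat P$ be the empirical law of the first $M$ transitions out of $j$. By the strong Markov property, these transitions are independent draws from row $j$ of $P$. So $\mathbb E\|\hat P_j-P_j\|_1^2\le d/M$, and
$$\Pr(\|\hat P-P\|>\delta)\le\frac{d^2}{M\delta^2}\le\frac16 .$$

Let $H_j$ be the hitting time of $j$. Kemeny's identity [17] states that, for an irreducible chain and any initial state,
$$\sum_j\pi_j\,\mathbb EH_j=\sum_{i\ge2}\frac1{1-\lambda_i}.$$
The right side is at most $d/\gamma_0$, and the mean return time to $j$ is $1/\pi_j$. The expected time to collect all rows is therefore at most
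$$\frac{d\,(d/\gamma_0+M)}{\pi_0}\le\frac{56\,d^3R^2}{\pi_0}.$$
By Markov's inequality, $n=\lceil336\,d^3R^2/\pi_0\rceil$ steps suffice with probability at least $5/6$. If they do not suffice, output any value. Otherwise output
$$\hat\gamma=(1+\varepsilon)\min\{\gamma(P'):\ P'\text{ stochastic},\ \|P'-\hat P\|\le\delta\}.$$

Suppose $\|\hat P-P\|\le\delta$. Then $P$ is feasible, so $\hat\gamma\le(1+\varepsilon)\gamma(P)$. Every feasible $P'$ satisfies $\|P'-P\|\le2\delta<1/R$. Hence no matrix on the segment from $P$ to $P'$ has an eigenvalue on the circle $|z|=1-\kappa\gamma(P)$. By continuity, $P'$ has $d-1$ eigenvalues inside that circle, so $\gamma(P')>\kappa\gamma(P)$. Thus $\hat\gamma\ge(1-\varepsilon)\gamma(P)$. ∎

### B.3 Proof of Theorem 1

Let $\kappa=\frac{1-\varepsilon}{1+\varepsilon}$, so that $\frac1{1-\kappa}=\frac{1+\varepsilon}{2\varepsilon}$.

*Upper bound.* Apply Theorem 2 with $g=\gamma(P)$. It allows $R=\gamma_0^{-1}(1-\kappa)^{-d}e^{o(d)}$ in Lemma 2.

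*Lower bound.* If $\kappa'<\kappa$, no number is within relative error $\varepsilon$ of both $g$ and $\kappa'g$. An estimator therefore yields a test between chains with these gaps. Apply Lemma 1 with
$$\kappa'=\kappa(1-1/d),\qquad g=\gamma_0/\kappa'\le1,\qquad k=\lceil\sqrt d\,\rceil .$$
Here $\rho\to1-\kappa<1$, so the hypothesis of Lemma 1 holds for all large $d$. Both chains belong to $\mathcal M$, and the lemma gives $N\ge\gamma_0^{-1}(1-\kappa)^{-2d+o(d)}$.

*Fixed $d$.* On $|z|=1-\kappa\gamma(P)$ we have $|\det(z-P)|\ge\kappa(1-\kappa)^{d-1}\gamma_0^d$, and the cofactors are bounded in terms of $d$. So $R=O(\varepsilon^{-(d-1)})$ is admissible in Lemma 2. For small $\varepsilon$, Lemma 1 with $g=k=1$ and $\kappa'=1-3\varepsilon$ gives $N\ge(9\varepsilon)^{-2(d-1)}/27$. ∎

## C Smooth transition densities

Put $\alpha=\beta/D+1/2$. Constants $c,C>0$ depend only on $D,\beta,L$. We write $s_j$ for the $j$th singular value and $\|\cdot\|_{\rm op}$ for the Hilbert-space operator norm.

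### C.1 The upper bound

**Lemma C1 (Spectral continuity).** *If $p,p'\in\mathcal H$ and $\|p-p'\|_{L^2}\le\delta\le1/4$, then*
$$|\gamma(P)-\gamma(P')|\le d_H(\sigma(P),\sigma(P'))\le C(\log1/\delta)^{-\alpha}.$$

*Proof.* The first inequality holds because both spectra, apart from the point $1$, lie in $\{|z|\le1/2\}$.

Replace $p(x,y)$ by its Taylor polynomials in $x$ on cubes of side $h$. This gives a kernel of rank at most $Ch^{-D}$ with $L^2$ error at most $Ch^\beta$. So $\sum_{j>r}s_j(P)^2\le Cr^{-2\beta/D}$, which implies $s_j(P)\le Cj^{-\alpha}$. The same holds for $P'$.

The spectrum is continuous in $d_H$ on the compact operators [18]. After truncating singular value decompositions, it therefore suffices to treat finite matrices $A,A'$ that obey these singular value bounds and satisfy $\|A-A'\|_{\rm op}\le2\delta$.

Write $A=\Lambda+Y$ in Schur form, with $\Lambda$ diagonal and $Y$ strictly upper triangular. Weyl's product inequality gives
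$$s_j(\Lambda)\le\Big(\prod_{i\le j}s_i(A)\Big)^{1/j}\le Cj^{-\alpha},$$
and hence $s_j(Y)\le Cj^{-\alpha}$.

Let $z\in\sigma(A')$ be at distance $r>0$ from $\sigma(A)$. The matrix $W=(z-\Lambda)^{-1}Y$ is nilpotent, with $\|W\|_{\rm op}\le C/r$ and $s_j(W^2)\le Cr^{-2}j^{-2\alpha}$. Since $\det(I-W^2)=1$, the reciprocal of the last singular value of $I-W^2$ is the product of the others. Therefore
$$\log\|(I-W^2)^{-1}\|_{\rm op}\le\sum_j\log\big(1+s_j(W^2)\big)\le\int_0^\infty\log\big(1+Cr^{-2}u^{-2\alpha}\big)\,du\le Cr^{-1/\alpha},$$
where the integral converges because $2\alpha>1$. Now
$$(z-A)^{-1}=(I+W)(I-W^2)^{-1}(z-\Lambda)^{-1}.$$
Since $z\in\sigma(A')$, we obtain
$$\frac1{2\delta}\le\|(z-A)^{-1}\|_{\rm op}\le\exp(Cr^{-1/\alpha}).$$
Solve for $r$, then exchange the roles of $A$ and $A'$. ∎

It remains to estimate $p$ at some polynomial rate. The stationary density satisfies $\pi(y)=\int\pi(x)p(x,y)\,dx$, so it lies in $[1/2,3/2]$. The pair density $f(x,y)=\pi(x)p(x,y)$ is Hölder of order $\min(\beta,1)$, uniformly over $\mathcal H$.

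Let $\hat f$ be the histogram of the pairs $(X_i,X_{i+1})$ on cubes of side $h$. Contraction of oscillation bounds the lag-$k$ covariance of a cell indicator by $2^{1-k}$. Each cell frequency thus has variance at most $C/n$, and
$$\mathbb E\|\hat f-f\|_{L^2}^2\le C\big(h^{2\min(\beta,1)}+h^{-4D}/n\big)\le Cn^{-c}\qquad\text{for }h\asymp n^{-1/(8D)} .$$

From a countable $L^2$-dense subset of the pair densities of $\mathcal H$, choose one whose distance to $\hat f$ is within $1/n$ of the infimum. Let $\hat p\in\mathcal H$ be its transition density. The map $f\mapsto p=f/\pi$ is Lipschitz in $L^2$ on this class, because $\pi$ is a marginal of $f$ and $\pi\ge1/2$. Hence $\mathbb E\|\hat p-p\|_{L^2}^2\le Cn^{-c}$.

By Markov's inequality, $\|\hat p-p\|_{L^2}\le n^{-c/4}$ outside an event of probability at most $Cn^{-c/2}$. Both losses are bounded by $2$. By Lemma C1, the gap and spectrum of $\hat p$ have risk $O((\log n)^{-\alpha})$.

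### C.2 The lower bound

Let $m$ be a power of two in $[\log_2n,\,2\log_2n]$. Let $H$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$. For $t\in[0,1]$, define $S_te_i=e_{i+1}$ for $i<m$ and $S_te_m=te_1$. Set
$$A_t=\begin{pmatrix}0&H^\top\\ HS_t&0\end{pmatrix}.$$
All entries of $A_t$ have modulus at most $m^{-1/2}$. We have $A_t^2=S_t\oplus HS_tH^\top$ and $S_t^m=tI$. So every eigenvalue of $A_t$ has modulus $t^{1/(2m)}$.

Fix a real $\psi\in C_c^\infty((0,1)^D)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $h=1/\lceil(2m)^{1/D}\rceil$. On $2m$ distinct cubes of the grid of side $h$, place the functions $\psi_i(x)=h^{-D/2}\psi((x-x_i)/h)$. They are orthonormal and have mean zero. Define
$$p_t(x,y)=1+w\sum_{i,j}(A_t)_{ij}\,\psi_i(x)\psi_j(y),\qquad w=c_0m^{-\alpha}.$$
The summands have disjoint supports, so
$$\|p_t-1\|_{C^\beta}\le Cwm^{-1/2}h^{-D-\beta}\le Cc_0 .$$
For a small enough constant $c_0\le1$, every $p_t$ lies in $\mathcal H$. Its stationary law is uniform, and its spectrum is $\{0,1\}\cup w\,\sigma(A_t)$.

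Compare $t=0$ with $t=4^{-m}$. The gaps differ by $w/2$, and the spectra are at Hausdorff distance at least $w/2$. Also $\|p_t-p_0\|_{L^2}=wt$ and $p_0\ge1/2$. The divergence between the path laws is therefore at most
$$2nw^2t^2\le2n\cdot16^{-m}\le\tfrac14 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound then shows that every estimator has risk at least $w/8\ge c(\log n)^{-\alpha}$ under one of the two laws, for either loss. This proves Theorem 3. ∎
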